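# Trade-Offs between Interpretability and Privacy: How Large Must a Private Classifier Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness is known to conflict with interpretability, and also with differential privacy. Agarwal (2020), who proved results of both kinds, asked how interpretability and privacy interact with each other. We give two answers, both for deterministic classifiers on $d$ binary features.

The first main result concerns learning a rule that accepts a single feature vector, to constant error $\alpha<1/2$, under pure $\epsilon$-differential privacy with $\epsilon\le 1$. A number of examples independent of $d$ suffices if we ask only for privacy, or only for a decision tree with $d+1$ leaves. Asking for both takes $\Theta(d/\epsilon)$ examples. This remains so for trees with $2^{\tau d}$ leaves when $0<\tau<\frac{1-2\alpha}{1-\alpha}$, and the cost falls to $\Theta(1/\epsilon)$ when $\tau$ exceeds this threshold. We also obtain matching upper and lower bounds for rule lists, linear classifiers and several richer models, over wide ranges of their parameters.

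The second main result allows approximate differential privacy, with fixed $\epsilon<1/4$ and $\delta=1/(50n^2)$. The task is to admit roughly half of $n$ distinct applicants, using a tree with $k\ge 2d$ leaves. We show that the smallest feasible $n$ is $\tilde\Theta(\log^*(d/\log k))$. For fixed $n$, privacy therefore raises the required number of leaves from at most $d+1$ to $2^{\Omega(d)}$.

## 1 Introduction

An institution that automates decisions about loans or admissions is often expected to publish its decision rule. Two requirements then apply to the same object. The rule should be *interpretable*, so that an applicant can follow it. It should also be *private*, so that it does not expose the people whose records were used to build it. One might expect these goals to support each other, since a short rule has little room to store personal information.

Agarwal (2020) shows that each of the two requirements is in tension with a third, fairness, and closes by proposing a study of the remaining pair. We show that this pair is in tension too, and we measure by how much. No fairness constraint appears in our results.

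The **first main result** looks at a very simple ground truth: an applicant is good exactly when they lie in one unknown cell of the feature space. A private learner can handle this problem with few examples by hashing the features, but the resulting classifier is very hard to read. We show that any learner with pure privacy and few examples must use classifiers that share a key property of hash functions. They accept many points at which a constant fraction of all single-feature changes reverse the decision.

This leads to tight bounds, whose shape depends on the kind of simplicity required. For constant $\epsilon$ and constant error below $1/3$:

- Decision trees need $\Theta(d)$ examples until their size crosses an exponential threshold, whose exponent we determine.
- Lists of $k$ rules need $\Theta(d/\log k)$ examples, for $d^2\le k\le 2^d$.
- One linear classifier needs $\Theta(d)$ examples, while a combination of two needs only $\Theta(\log d)$.

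Under $(\epsilon,\delta)$-privacy, all these costs are capped at $O(\log(1/\delta)/\epsilon)$. Our **second main result** shows that the conflict nevertheless survives this relaxation. We take the task of admitting a prescribed fraction of applicants, and require that it be done without a lottery. For any fixed number of applicants and small fixed privacy parameters, a private algorithm needs decision trees of size exponential in $d$. We also give an algorithm showing that our trade-off between tree size and database size is nearly optimal.

## 2 Related Work

The work closest to our first result is that of Beimel et al. (2014), who study the same learning problem under the name of point functions. With pure privacy and constant parameters, they show that $\Theta(d)$ examples are needed if the output must itself be a point function, and that $O(1)$ suffice otherwise. They also show that a learner with few examples must use hypotheses that accept many points. Beimel, Nissim, and Stemmer (2013a) and Feldman and Xiao (2015) characterise pure private sample complexity when the output is unrestricted. We use the packing argument and the random hypothesis classes from this line of work.

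Mansour, Nisan, and Tiwari (1993) used average sensitivity to show that universal hashing is hard for small constant-depth circuits. We adopt their viewpoint, although several of our bounds need the far tail of the sensitivity and not just its mean. Paturi, Pudlák, and Zane (1999) bound such a tail for bounded-width CNF formulas, where blocks of parities are the extremal example.

Our second result builds on the interior point problem of Bun et al. (2015), and on the algorithms for it by Kaplan et al. (2020) and Cohen et al. (2023). Cotter, Gupta, and Narasimhan (2019) study hashing as a substitute for a lottery, without privacy.

Private algorithms that produce interpretable models have been proposed by Harder, Bauer, and Park (2020) and Nori et al. (2021). Bun and Fang (2026) study private learning of decision lists. Dziugaite, Ben-David, and Roy (2020) model interpretability as a restriction on the hypothesis class, as we do. We are not aware of earlier tight trade-offs between private sample size and the size of a tree, rule list or network.

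## 3 Trade-Offs between Interpretability and Pure Privacy

**Informal Version of Result** A private learner with few examples cannot tailor its output to one particular cell. It must use classifiers that would serve for many possible cells at once, and simple classifiers serve for very few. We treat decision trees first and other models afterwards. Some proofs are deferred to the appendix.

### 3.1 Formalising the Framework

**Features** The domain is $\mathcal X=\{0,1\}^d$, and we call each feature vector a *cell*. Two cells are *adjacent* if they differ in one feature.

**Task** The ground truth is a *point rule* $\mathcal G_c$, which labels one unknown cell $c$ with 1 and all other cells with 0. The learner receives $n$ independent labelled examples from an unknown distribution $\mathcal D$ on $\mathcal X$. For every $c$ and $\mathcal D$, it must with probability at least $2/3$ output a classifier $h:\mathcal X\to\{0,1\}$ such that
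$$\Pr_{x\sim\mathcal D}[h(x)\ne\mathcal G_c(x)]\le\alpha .$$
Without privacy, $O(1/\alpha)$ examples suffice. The learner outputs $\mathcal G_c$ if it sees a positive example, and rejects everyone otherwise.

**Definition** (Differential privacy (Dwork et al. 2006))**.** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all events $E$ and all databases $S,S'$ that differ in one record. Privacy is pure if $\delta=0$.*

**Conventions** In this section and in Section 6, we assume $0<\epsilon\le1$ and $0\le\delta\le\epsilon^2/100$. The error $\alpha\in(0,1/2)$ is fixed, and $d$ is sufficiently large. Hidden constants may depend on parameters described as fixed, but not on $d$, $\epsilon$, $\delta$ or the model size $k$. We write $\log$ for the base 2 logarithm, and set $\log(1/0)=\infty$. Finally, let
$$\gamma^*=\frac{\alpha}{1-\alpha}.$$

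### 3.2 Classifiers

**Modelling Simple Classifiers** We model simplicity by requiring that the learner always output a member of a family $\mathcal H$. We consider the following families.

- A *decision tree* tests one feature at each internal node. Its size is its number of leaves.
- A *rule list* is a sequence of conjunctions of literals, each carrying a label, followed by a default label. The first satisfied rule decides.
- A *circuit* has AND and OR gates of unbounded fan-in, with literals as inputs.
- A *degree-$r$ classifier* accepts when a real polynomial of degree at most $r$ is non-negative. A *linear classifier* has $r=1$, and $r=2$ gives additive models with pairwise interactions.
- A *network with $k$ units* is an arbitrary Boolean function of $k$ linear classifiers.

Let $n(\mathcal H)$ be the fewest examples with which an $(\epsilon,\delta)$-private learner can solve the task using $\mathcal H$.

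**Definition** (Price)**.** *The family $\mathcal H$ has price $B$ if*
$$n(\mathcal H)=\Theta\!\left(\frac{\min\{B,\log(1/\delta)\}}{\epsilon}\right).$$
*Under pure privacy, this says that $n(\mathcal H)=\Theta(B/\epsilon)$.*

**Evaluating Classifiers** The *sensitivity* of a function at $x$ is the number of cells adjacent to $x$ on which it takes a different value.

**Definition** (Fragile cell)**.** *A cell is $\gamma$-fragile for $h$ if $h$ accepts it and has sensitivity at least $(1-\gamma)d$ there. We write $\mu_\gamma(\mathcal H)$ for the largest fraction of $\mathcal X$ that is $\gamma$-fragile for a single $h\in\mathcal H$.*

### 3.3 Decision Tree Case

A point rule is a tree with $d+1$ leaves. The next theorem says that far larger trees save only a constant factor in examples, up to a sharp threshold.

**Theorem 1.** *Fix $\eta>0$. Decision trees with at most $k$ leaves have*

1. *price $d$, if $\;d+1\le k\le 2^{(1-\gamma^*-\eta)d}$;*
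2. *price $1$, if $\;k\ge 2^{(1-\gamma^*+\eta)d}$.*

We first prove two claims that apply to every family.

**Claim 2.** *Fix $\gamma\in(\gamma^*,1)$. If $B\ge1$ and $\log(1/\mu_\gamma(\mathcal H))\ge\Omega(B)-O(1)$, then*
$$n(\mathcal H)=\Omega\big(\min\{B,\log(1/\delta)\}/\epsilon\big).$$

*Proof.* Let $\mathcal A$ be a private learner using $n$ examples. Changing one record at a time shows that any two databases $S,S'$ of size $n$ satisfy
$$\Pr[\mathcal A(S)\in E]\le e^{\epsilon n}\big(\Pr[\mathcal A(S')\in E]+\delta/\epsilon\big).\tag{1}$$

Let $\mathcal D_c$ put mass $1-\alpha/\gamma$ on $c$, and spread the remaining mass $\alpha/\gamma$ evenly over the $d$ adjacent cells. Since $\gamma>\gamma^*$, the mass on $c$ exceeds $\alpha$. A classifier with error at most $\alpha$ must therefore accept $c$, and it can accept at most $\gamma d$ adjacent cells. So $c$ is $\gamma$-fragile for it.

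Fix any database $S_0$. Applying (1) to a sample from $\mathcal D_c$ gives
$$\tfrac23\le e^{\epsilon n}\big(\Pr[c\text{ is $\gamma$-fragile for }\mathcal A(S_0)]+\delta/\epsilon\big).$$
Averaged over $c\in\mathcal X$, the probability on the right is at most $\mu_\gamma(\mathcal H)$. Also $\delta/\epsilon\le\sqrt\delta$. Hence
$$\epsilon n\ge\min\Big\{\ln\frac1{\mu_\gamma(\mathcal H)},\ \frac12\ln\frac1\delta\Big\}-\ln3.\tag{2}$$

Next, let $\mathcal D$ be uniform on two cells $c\ne c'$. The output accepts $c$ with probability at least $2/3$ when the ground truth is $\mathcal G_c$, and with probability at most $1/3$ when it is $\mathcal G_{c'}$. By (1), $\frac23\le e^{\epsilon n}(\frac13+\frac1{100})$, so $\epsilon n\ge 1/2$. This bound absorbs the additive constants in (2) and in the hypothesis. □

**Remark.** *Inequality (1) is a quantitative form of Claim 6 of Agarwal (2020). In the model used there, the learner sees the whole distribution, and distributions within total variation distance $\sigma$ are neighbours. Any two distributions are joined by $\lceil1/\sigma\rceil$ such steps. All lower bounds of this section therefore hold in that model, with $\lceil1/\sigma\rceil$ in place of $n$.*

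**Definition** (Test)**.** *A $(\lambda,\gamma)$-test in $\mathcal H$ is a random classifier $h\in\mathcal H$, together with an event $E_c$ for each cell $c$, such that:*

- *$\Pr[E_c]\ge\lambda$, and $h(c)=1$ whenever $E_c$ occurs;*
- *$\Pr[h(x)=1\mid E_c]\le\gamma$ for every $x\ne c$.*

**Claim 3.** *Suppose $\mathcal H$ contains all point rules and the all-zero classifier. Then $n(\mathcal H)=O(\min\{d,\log(1/\delta)\}/\epsilon)$. If $\mathcal H$ also has a $(\lambda,\gamma)$-test for a fixed $\gamma<\gamma^*$, then $n(\mathcal H)=O(\log(2/\lambda)/\epsilon)$.*

*Proof.* We use two known results, both at constant accuracy and confidence.

- Given any list of $M\ge2$ classifiers, an $(\epsilon,0)$-private learner can use $O((\log M)/\epsilon)$ examples to select one whose error is within any fixed positive constant of the best (Kasiviswanathan et al. 2011).
- For $\delta>0$, an $(\epsilon,\delta)$-private learner that outputs point rules solves our task with $O(\log(1/\delta)/\epsilon)$ examples (Beimel, Nissim, and Stemmer 2013b).

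Taking the list of all $2^d$ point rules gives the first assertion.

For the second, put $\alpha'=\gamma/(1+\gamma)<\alpha$ and $\alpha''=(\alpha+\alpha')/2$. If $\mathcal D(c)\le\alpha'$, the all-zero classifier has error at most $\alpha'$. Otherwise, conditioned on $E_c$, the test has expected error at most $\gamma(1-\alpha')=\alpha'$. By Markov's inequality, one draw of the test has error at most $\alpha''$ with probability at least $\lambda(1-\alpha'/\alpha'')$.

Form a list from the all-zero classifier and $O(1/\lambda)$ independent draws of the test. This uses no data. With probability at least $5/6$, the list has a member with error at most $\alpha''$. Now select from it privately, with excess error $\alpha-\alpha''$ and confidence $5/6$. □

A *random parity check* on a set $J$ of features is the condition $\sum_{j\in J}a_jx_j\equiv a_0\pmod 2$, where all coefficients are independent uniform bits. Each cell passes it with probability $1/2$. Two cells that differ somewhere in $J$ pass it independently.

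*Proof of Theorem 1.*

**Case 1** $d+1\le k\le2^{(1-\gamma^*-\eta)d}$:

Let $\gamma=\gamma^*+\eta/2$. Every feature to which a tree is sensitive at $x$ is tested on the path of $x$. So a $\gamma$-fragile cell lies in a leaf that covers at most a $2^{-(1-\gamma)d}$ fraction of $\mathcal X$. Hence
$$\mu_\gamma\le k\,2^{-(1-\gamma)d}\le2^{-\eta d/2}.$$
Claim 2 gives the lower bound, and Claim 3 gives the upper bound.

**Case 2** $k\ge2^{(1-\gamma^*+\eta)d}$:

We may assume $\eta<\gamma^*$. Choose a uniformly random set $J$ of $\lfloor(1-\gamma^*+\eta)d\rfloor$ features. Let $h$ accept the cells that pass $q$ independent parity checks on $J$. This is a tree with $2^{|J|}\le k$ leaves.

The event $E_c=\{h(c)=1\}$ has probability $2^{-q}$ and is independent of $J$. Given $x\ne c$, fix a feature on which the two differ. It lies outside $J$ with probability at most $\gamma^*-\eta+1/d$. Therefore
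$$\Pr[h(x)=1\mid E_c]\le\gamma^*-\eta+1/d+2^{-q}\le\gamma^*-\eta/2$$
for a large constant $q$. Claim 3 gives $n=O(1/\epsilon)$, and Claim 2 with $B=1$ matches this. □

### 3.4 Differences with Respect to Previous Work

1. The $\Omega(d)$ bound of Beimel et al. (2014) is for learners that output point rules. Theorem 1 extends it to arbitrary trees of exponential size, and finds the exponent at which it stops holding.
2. Their bound for hypotheses that accept few points does not constrain model size, since a tree with two leaves already accepts half of $\mathcal X$.
3. In Theorem 1 of Agarwal (2020), a simple classifier is beaten by a partition with just one more part. Here, reaching the best private sample complexity takes an exponential increase in size.

### 3.5 General Case

**Result** The same two claims give tight bounds for the other families. These include linear classifiers, which lie outside the simplification framework of Agarwal (2020).

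**Theorem 4.** *Under the conventions of Section 3.1, the following prices hold.*

| Family | Range | Price |
|---|---|---|
| Rule lists with at most $k$ rules | $d^2\le k\le2^d$ | $d/\log k$ |
| Depth-$\Delta$ circuits with at most $k$ gates | fixed $\Delta\ge2$, $\;d^2\le k\le2^d$ | $1+d/(\log k)^{\Delta-1}$ |
| Linear classifiers | $\alpha<1/3$ | $d$ |
| Linear classifiers | $\alpha>1/3$ | $\log d$ |
| Degree-$r$ classifiers | fixed $r\ge2$ | $\log d$ |
| Networks with $k$ units | $k\ge2$ | $\log(2+\sqrt d/k)$ |

Each of these families represents the ground truth exactly, and each needs only $O(1)$ examples without privacy. The differences between them are thus caused by privacy alone. The proof is in Section 6.

## 4 Trade-Offs between Interpretability and Approximate Privacy

**Informal Version of Result** Suppose that we only want to publish a rule admitting about half of a pool of applicants. A small tree can do this, and so can a hash function chosen without looking at the pool. We show that, for a pool of fixed size, a private algorithm cannot do it with a tree of subexponential size, even when $\delta>0$.

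### 4.1 Setup

**Task** The database consists of $n$ vectors in $\{0,1\}^d$. An algorithm *meets the quota* if, whenever the vectors are distinct, it outputs with probability at least $9/10$ a classifier that accepts between $n/4$ and $3n/4$ of them. Privacy is required on all databases.

This is the admission task of Agarwal (2020) with rate $1/2$, a generous tolerance, and no demand on accuracy. There is one added restriction. The classifiers there may break ties by lottery, which makes any quota easy to meet, whereas ours must be functions of the features.

Either requirement is easy to satisfy alone. Comparing each applicant with the lexicographic median takes a tree with $d+1$ leaves. A random parity check on all features uses no data, and meets the quota for $n\ge40$ by Chebyshev's inequality.

### 4.2 Privacy

An *interior point* of $e_1,\dots,e_n\in[W]=\{1,\dots,W\}$ is a number between their minimum and maximum, inclusive. We use two known results on finding one privately. Here $\log^*$ is the iterated logarithm.

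**Lower Bound** (Bun et al. 2015, Theorem 3.2). Fix $0<\epsilon<1/4$, and let $\delta\le1/(50n^2)$. An $(\epsilon,\delta)$-private algorithm that finds an interior point of every input with probability at least $3/4$ needs $n=\Omega(\log^*W)$.

**Upper Bound** (Cohen et al. 2023). There is an $(\epsilon,\delta)$-private algorithm that finds an interior point with probability at least $1-\beta$ from $O\big(\epsilon^{-1}\log^*W\cdot\log^2(\log^*W/(\beta\delta))\big)$ records.

### 4.3 Result

**Theorem 5.** *Let $d\ge2$ and $2d\le k\le2^d$, and put $L=1+\log^*(d/\log k)$. Consider $(\epsilon,\delta)$-private algorithms that output decision trees with at most $k$ leaves.*

1. *For fixed $0<\epsilon<1/4$ and $\delta\le1/(50n^2)$, meeting the quota requires $n=\Omega(L)$.*
2. *For $0<\epsilon\le1$ and $0<\delta\le1/2$, the quota can be met whenever $n\ge C\epsilon^{-1}L\log^2(2L/\delta)$, where $C$ is an absolute constant.*

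At $\delta=1/(50n^2)$, the two bounds differ by a factor $O(\log^2 (2L))$. For fixed $n$, part 1 forces $k=2^{\Omega(d)}$.

We first sketch the proof of part 1. We hide a cell $c$ and a nested sequence of sparse sets of features. Each applicant is a copy of $c$ that has been randomised on one of these sets. A tree that separates the applicants must test a randomised feature on the path of $c$. However, that path can enter the smaller of two subtrees only $\log k$ times. Together, these facts let us read off one of the sets that lies between the largest and smallest used by the applicants.

Reducing to the interior point problem through a hidden centre is an idea of Bun et al. (2015). Their records share prefixes with the centre, so a tree could separate them just by testing the last feature. This is why we hide the sets, and why we need a different way to decode the output.

**Claim 6.** *Let $k\ge2$ and $W\ge1$ satisfy*
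$$n^2\exp\!\Big(-\frac{d}{2\cdot50^{W}\log k}\Big)\le\frac1{50}.$$
*Let $\mathcal A$ be an $(\epsilon,\delta)$-private algorithm that outputs trees with at most $k$ leaves. Suppose that on any $n$ distinct vectors, its output is non-constant on them with probability at least $9/10$. Then an interior point of $n$ elements of $[W]$ can be found $(\epsilon,\delta)$-privately with probability at least $3/4$.*

*Proof.* We may assume that no path in an output tree tests a feature twice. At each internal node, call the child with fewer leaves below it *light*, breaking ties in a fixed way. A step to a light child at least halves the number of leaves, so every path has at most $\log k$ light steps.

Given $e_1,\dots,e_n\in[W]$, proceed as follows.

1. Give each feature $j$ an independent rank $\rho_j\in\{0,1,2,\dots\}$, with $\Pr[\rho_j\ge\ell]=50^{-\ell}/\log k$ for $\ell\ge1$. Let $R_\ell=\{j:\rho_j\ge\ell\}$.
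2. Draw $c\in\{0,1\}^d$ uniformly. For each $i$, form $x_i$ from $c$ by replacing the features in $R_{e_i}$ with fresh uniform bits.
3. Compute the tree $T=\mathcal A(x_1,\dots,x_n)$, and follow the path of $c$ in it. Let $v$ be the largest rank of a feature tested on this path, or $0$ if there is none. Let $u$ be the smallest positive rank of a feature at which the path takes a light step, or $\infty$ if there is none.
4. Output $\min\{u,v\}$ if it lies in $[W]$, and output $1$ otherwise.

Once the ranks, $c$ and the fresh bits are fixed, changing one $e_i$ changes only $x_i$. The procedure is therefore $(\epsilon,\delta)$-private. Put $a=\min_ie_i$ and $z=\max_ie_i$. The output is an interior point unless one of the following cases occurs.

**Case 1** $v<a$:

The path of $c$ then tests no feature in $R_a$. Every $x_i$ agrees with $c$ outside $R_a$, so all of them reach the same leaf.

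Any two records have independent uniform bits on $R_W$. They therefore coincide with probability at most $(1-50^{-W}/(2\log k))^d$. By the hypothesis and a union bound, the records are distinct except with probability $1/50$. So this case has probability at most $1/10+1/50$.

**Case 2** $u<a$:

Condition on $R_a$, the ranks inside $R_a$, the cell $c$, the records and $T$. This fixes the at most $\log k$ features at which the path takes light steps.

The records do not depend on the ranks outside $R_a$. So each feature outside $R_a$ has positive rank with conditional probability
$$\Pr[\rho_j\ge1\mid\rho_j<a]\le\frac1{50\log k}.$$
By a union bound, this case has probability at most $1/50$.

**Case 3** $u>z$ and $v>z$:

Condition on $R_z$, the ranks and the values of $c$ outside $R_z$, the records and $T$. Every record was fully randomised on $R_z$. So the variables $c_j$ and $\rho_j$, for $j\in R_z$, are still mutually independent. Each such $c_j$ is uniform, and each such $\rho_j$ exceeds $z$ with probability $1/50$.

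Reveal these variables as the path of $c$ meets them. Since $v>z$, there is a first $i$ such that the $i$th feature of $R_z$ on the path has rank above $z$. The preceding $i-1$ such features have rank exactly $z$. Since $u>z$, none of them produced a light step. For a given $i$, this has probability at most $2^{-(i-1)}/50$. Summing over $i$, this case has probability at most $2/50$.

The total failure probability is at most $0.18<1/4$. □

*Proof of Theorem 5.* For part 1, let $M=d/\log k$. There is nothing to prove if $M$ is bounded by a constant, or if $n\ge\log M$. Otherwise, take $W=\lfloor\frac12\log_{50}M\rfloor$. The left side of the condition in Claim 6 is at most $(\log M)^2e^{-\sqrt M/2}$, which is below $1/50$ for large $M$. A tree that meets the quota is non-constant on the database. So Claim 6 and the interior point lower bound give $n=\Omega(\log^*W)=\Omega(L)$.

Part 2 is proved in Section 7. □

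## 5 Conclusion and Future Work

We have shown that privacy and interpretability can conflict on tasks where each is easy to achieve alone.

The first result determines, up to constant factors, the cost of privately learning a point rule to constant error with several families of simple classifiers. It leaves open the case of linear classifiers at error exactly $1/3$, lists with fewer than $d^2$ rules, and trees of size $2^{(1-\gamma^*+o(1))d}$.

The second result shows that an exponential blow-up in tree size persists under approximate privacy, for meeting a quota without a lottery. The number of records needed to escape it grows extremely slowly with $d$. It would be interesting to find a natural task for which this number is polynomial in $d$.

Both results are worst-case statements, and their hard instances consist of applicants who are very similar to one another. A further question is which assumptions on the population make small private models sufficient.

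# Appendix

**Organisation** Section 6 proves Theorem 4, beginning with a tail bound for rule lists. Section 7 gives the algorithm for part 2 of Theorem 5.

## 6 Trade-Offs between Interpretability and Pure Privacy (continued)

### 6.1 Sensitivity of Rule Lists

The following proof combines the encoding from Razborov's (1995) proof of the switching lemma with Schuler's (2005) width reduction.

**Claim 7.** *Let $h$ be a list of at most $k$ rules, and let $w=\lceil\log k\rceil+2$. The fraction of cells at which $h$ has sensitivity at least $s$ is at most $4\cdot2^{-s/(8w)}$.*

*Proof.* Treat the default as a final rule with no literals. Let $\iota(x)$ be the position of the first rule that $x$ satisfies. A change in $h$ requires a change in $\iota$, so it suffices to bound the sensitivity of $\iota$.

**Case 1** Every rule has at most $w$ literals:

We count pairs $(x,T)$, where $T$ is a set of $t$ features to which $\iota$ is sensitive at $x$. To encode such a pair, start with $U=T$ and $y=x$. Repeat the following round while $U$ is non-empty.

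Let $Q$ be the set of cells that agree with $x$ outside $U$, and let $R$ be the first rule satisfied by some cell of $Q$. The rule $R$ mentions a feature in $U$. Otherwise $\iota$ would be constant on $Q$, although it is sensitive at $x$ to every feature in $U$. On the features of $U$ that $R$ mentions, set $y$ to the values $R$ demands, and remove those features from $U$. For each removed feature, record its position in $R$, its value in $x$, and whether it is the last one removed in this round.

The final $y$ and these records determine $(x,T)$. To see this, take $y$ and restore the features of the first $i-1$ rounds to their values in $x$. The resulting cell lies in the set $Q$ of round $i$, and it satisfies the rule $R$ of round $i$. So $R$ is the first rule it satisfies. The records then identify the features of round $i$ and their values in $x$, and decoding continues.

There are thus at most $2^d(4w)^t$ pairs. A cell with sensitivity at least $s\ge t$ belongs to at least $(s/t)^t$ of them. For $s\ge 8w$, taking $t=\lfloor s/(8w)\rfloor$ bounds the fraction of such cells by
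$$(4wt/s)^t\le2^{-t}\le2\cdot2^{-s/(8w)}.\tag{3}$$
The last expression in (3) is trivially also a valid bound when $s<8w$. It holds in every dimension.

**Case 2** Rules of arbitrary length:

Given $x$, go through the rules in order, while maintaining a set of *frozen* features that is initially empty. As long as the current rule has more than $w$ unfrozen literals, look at the first $w$ of them.

- If $x$ satisfies all of them, freeze those features at their values in $x$.
- If not, replace the rule by the conjunction of those $w$ literals, and move to the next rule.

Suppose there are $j$ freezing steps. The frozen features, their values and the new list are all determined by the rules at which these steps occurred. So there are at most $k^j$ possible outcomes. Each outcome specifies a subcube covering a $2^{-jw}$ fraction of $\mathcal X$, on which the new list has at most $w$ literals per rule.

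Let $\iota'$ be the position function of the new list. The cell $x$ satisfies no replaced rule, either before or after its replacement, so $\iota'(x)=\iota(x)$. Now let $x'$ differ from $x$ in one unfrozen feature, with $\iota(x')\ne\iota(x)$.

- If $\iota(x')<\iota(x)$, then $\iota'(x')<\iota'(x)$, because replacement only weakens rules.
- If $\iota(x')>\iota(x)$, then $x'$ fails rule $\iota(x)$, which was not replaced. So again $\iota'(x')\ne\iota'(x)$.

Hence, if $\iota$ has sensitivity at least $s$ at $x$, then $\iota'$ has sensitivity at least $s-jw$ at $x$ within the subcube. Applying (3) to each outcome bounds the fraction of such $x$ by
$$\sum_{j\ge0}k^j\,2^{-jw}\cdot2\cdot2^{-(s-jw)/(8w)}=2\cdot2^{-s/(8w)}\sum_{j\ge0}\big(k\,2^{-w}2^{1/8}\big)^j\le4\cdot2^{-s/(8w)}.\qquad\square$$

### 6.2 Proofs

*Proof of Theorem 4.* Every family in the table contains the point rules and the all-zero classifier. By Claims 2 and 3, it suffices to bound $\mu_\gamma$ and, where the price is not $d$, to exhibit a suitable test.

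For the lower bounds, fix $\gamma\in(\gamma^*,1)$ and let $s=\lceil(1-\gamma)d\rceil$. If $\alpha<1/3$ then $\gamma^*<1/2$, and in that case we choose $\gamma<1/2$.

For the upper bounds, we use two constructions.

- *Block test.* Fix $q$ with $2^{-q}<\gamma^*$. Split the features into $\lceil d/b\rceil$ blocks of size at most $b$. Accept the cells that pass $q$ independent parity checks on every block. With $E_c=\{h(c)=1\}$, this is a $(2^{-q\lceil d/b\rceil},2^{-q})$-test.
- *Random weights.* Fix an odd $m$ with $2/m<\gamma^*$. If $\alpha>1/3$, also require $1/2+1/m<\gamma^*$. Let $a_1,\dots,a_d$ be independent uniform integers in $[-\frac{m-1}2,\frac{m-1}2]$. For $x\ne c$, the variable $a\cdot(x-c)$ is symmetric about zero and uniform modulo $m$.

**Rule lists.** Claim 7 gives $\log(1/\mu_\gamma)\ge\Omega(d/\log k)-2$.

For the upper bound, use the block test with $b=\lfloor\frac12\log k\rfloor$. Write one rejecting rule for each failing assignment to each block, and accept by default. This takes at most $d\,2^b\le d\sqrt k\le k$ rules, and $\log(2/\lambda)=O(d/\log k)$.

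**Circuits.** We use the following criticality bound (Rossman 2019; Harsha, Molli, and Shankar 2023). For a circuit of fixed depth $\Delta$ and size $k\ge d$, there is $\Lambda=O((\log k)^{\Delta-1})$, with $\Lambda\ge1$, that has the following property. Leave each feature free independently with probability $p$, and fix the others uniformly at random. Then, for every positive integer $t$, the restricted function has decision tree depth at least $t$ with probability at most $(p\Lambda)^t$.

Take $p=1/(2\Lambda)$, and let a uniform cell $x$ supply the fixed values. Suppose the sensitivity at $x$ is at least $s$. Then, with probability at least $1/2$, at least $\lfloor ps\rfloor$ sensitive features are left free, which forces depth at least $\lfloor ps\rfloor$. Hence $\mu_\gamma\le2\cdot2^{-\lfloor ps\rfloor}$, and so
$$\log(1/\mu_\gamma)\ge\Omega\big(d/(\log k)^{\Delta-1}\big)-2.$$

For the upper bound, a parity check on $b$ features has a depth-$\Delta$ circuit of size $2^{O(b^{1/(\Delta-1)})}$ with an AND gate on top (see Håstad 1986). This size is at most $k^{1/4}$ for some $b=\min\{d,\Theta((\log k)^{\Delta-1})\}$. The block test has at most $qd\le k^{3/4}$ checks. Merging their top gates gives a circuit of depth $\Delta$ and size at most $k$, with $\log(2/\lambda)=O(1+d/(\log k)^{\Delta-1})$.

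**Linear classifiers, $\alpha<1/3$.** After negating some features, all weights are non-negative. Changing feature $j$ can then turn acceptance into rejection only if $x_j=1$. So a $\gamma$-fragile cell has at least $(1-\gamma)d$ ones. By Hoeffding's inequality, $\mu_\gamma\le\exp(-2(1/2-\gamma)^2d)$. The upper bound is the first assertion of Claim 3.

**Linear classifiers, $\alpha>1/3$.** The average sensitivity of a linear classifier is at most $\sqrt d$ (see O'Donnell 2014). By Markov's inequality, $\mu_\gamma\le\sqrt d/s=O(d^{-1/2})$.

For the upper bound, draw a uniform integer $t\in[-md,md]$, and accept when $a\cdot x\ge t$. The event $E_c=\{a\cdot c=t\}$ has probability $1/(2md+1)$ and is independent of $a$. Given $E_c$, a cell $x\ne c$ is accepted with probability
$$\Pr[a\cdot(x-c)\ge0]\le1/2+1/m<\gamma^*.$$

**Degree-$r$ classifiers.** For fixed $r$, the average sensitivity is at most $\sqrt d\,(\log d)^{O(1)}$ (Kane 2014). Hence $\log(1/\mu_\gamma)=\Omega(\log d)$.

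For the upper bound, use the same $a$, $t$ and $E_c$, but accept when $-(a\cdot x-t)^2\ge0$. Given $E_c$, a cell $x\ne c$ is accepted with probability at most $1/m$.

**Networks.** The output can change only if some unit changes. So the average sensitivity is at most $k\sqrt d$, and $\mu_\gamma\le\min\{1,O(k/\sqrt d)\}$. This gives $\log(1/\mu_\gamma)\ge\log(2+\sqrt d/k)-O(1)$.

For the upper bound, put $\ell=\lfloor k/2\rfloor$ and $V=\lceil m\sqrt d\rceil$. Draw a uniform integer $t\in[-V-(\ell-1)m,\,V]$, and accept when
$$a\cdot x\in\{t,\ t+m,\ \dots,\ t+(\ell-1)m\}.$$
Each of the $\ell$ equalities takes two units. Let $E_c$ be the event that $|a\cdot c|\le V$ and $c$ is accepted.

By Chebyshev's inequality, $|a\cdot c|\le V$ with probability at least $1/2$. For each such $a$, exactly $\ell$ values of $t$ accept $c$. Therefore
$$\Pr[E_c]\ge\frac{\ell}{2(2V+\ell m)}=\Omega\big(\min\{1,k/\sqrt d\}\big).$$
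For the same reason, conditioning on $E_c$ at most doubles the probability of any event that depends only on $a$. Accepting both $c$ and $x\ne c$ requires $a\cdot(x-c)\equiv0\pmod m$. So $\Pr[h(x)=1\mid E_c]\le2/m<\gamma^*$. □

## 7 Trade-Offs between Interpretability and Approximate Privacy (continued)

*Proof of Theorem 5, part 2.* Let $b=\lfloor\log k\rfloor-1$. Split the features into $W=\lceil d/b\rceil=O(d/\log k)$ consecutive blocks of size at most $b$. The *$\ell$-prefix* of a record is its restriction to the first $\ell$ blocks. For $j\le n$, let $e_j\in\{0,\dots,W\}$ be the largest $\ell$ such that at least $j$ records share an $\ell$-prefix.

The algorithm has three steps. The first uses the heavy path idea of Kaplan et al. (2020).

1. Run the interior point algorithm on the numbers $e_j$ with $0.6n\le j\le0.7n$, in random order, with parameters $(\epsilon/3,\delta/2)$ and $\beta=0.01$. Call the result $\ell$.
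2. Let $v$ be the most common $\ell$-prefix, breaking ties in a fixed way. Add Laplace noise of scale $3/\epsilon$ to its count. If the result is below $0.55n$, output a constant classifier and stop.
3. Partition $\mathcal X$ into *parts*: one for all cells that do not begin with $v$, and one for each extension of $v$ by the next block. (If $\ell=W$, the only extension is $v$ itself.) Assign the parts independently and uniformly to $10^4$ buckets. Choose a union of buckets to accept, using the exponential mechanism (McSherry and Talwar 2007) with parameter $\epsilon/3$. The loss of a union is the distance between $n/2$ and the number of records in it.

**Size** The output tree checks the features of $v$ one at a time, and then reads one block. It has at most $d+2^b\le k$ leaves.

**Privacy** Let $S,S'$ be neighbouring databases. The prefixes shared by more than half of $S$ extend one another, so they are all prefixes of a single vector $\pi$. Since $n>10$, these include every prefix shared by at least $0.6n$ records of $S$ or of $S'$.

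Give each record a score equal to the number of leading blocks on which it agrees with $\pi$. In both databases, $e_j$ is then the $j$th largest score, for every $j\ge0.6n$. Replacing one score changes the multiset of scores in a fixed interval of ranks by at most one replacement. Hence Step 1 is $(\epsilon/3,\delta/2)$-private.

In Step 2, the largest count changes by at most one between $S$ and $S'$. If the two databases have the same $v$, only the noisy comparison can distinguish them. If they do not, both counts are at most $n/2+1$, and each run passes the test with probability at most $\delta/2$. So Step 2 is $(\epsilon/3,\delta/2)$-private.

Step 3 is $(\epsilon/3,0)$-private. Composition gives $(\epsilon,\delta)$-privacy overall.

**Quota** Suppose the records are distinct and Step 1 succeeds. Then at least $0.6n$ records begin with $v$, so $\ell<W$. Also, no $(\ell+1)$-prefix is shared by more than $0.7n$ records. For large $C$, Step 2 passes with probability at least $0.99$. Every part $i$ then holds a fraction $p_i\le0.7$ of the records.

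Consider the sum of $p_ip_j$ over ordered pairs of distinct parts in a common bucket. Its expectation is at most $10^{-4}$. A bucket holding a fraction $P>0.72$ would contribute at least $P(P-0.7)>0.01$ to this sum. So, with probability at least $0.99$, every bucket holds a fraction of at most $0.72$.

In that event, some union of buckets holds a fraction in $[0.28,0.72]$. Either one bucket does, or all buckets hold less than $0.28$, and we can add them one at a time until the total first reaches $0.28$. The number of unions is an absolute constant, and $n\ge C/\epsilon$. So with probability at least $0.99$, the exponential mechanism returns a union whose loss is within $0.03n$ of the best. That union holds between $n/4$ and $3n/4$ records.

The total failure probability is at most $0.04<1/10$. □
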